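# THE EFFECT OF THE TOTAL BUDGET ON THE TIMING OF OPTIMAL SEARCH FOR A MARKOVIAN TARGET

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether a larger budget can delay detection in the moving-target search problem of Hohzaki and Iida, where effort is limited both in total and at individual time points. Suppose that the target is Markovian, the non-detection functions are log-convex, and no local limit is imposed before the last time point. We show that optimal plans can then be selected so that the probability of the target being in a given cell at a given time, still undetected, is nonincreasing in the budget. None of the three hypotheses can be dropped. Under the first two, we determine how much effort one more unit of budget can force the searcher to withdraw over $T$ time points. The sharp bound is $\lfloor (T-1)/2\rfloor$ without local limits. With a local limit it is 1 for $T=2$, and there is no bound for $T\ge3$. Without local limits, the expenditure on every initial and every final period is nondecreasing in the budget. Up to uniform approximation, this is the only restriction on how the budget is divided among the time points.

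## 1. Introduction

Koopman [10] found that an optimal search for a stationary target can be enlarged to an optimal search with a greater budget without withdrawing any effort. This nesting property underlies the theory of uniformly optimal plans, for which see Stone [11] and Hong [9]. For a moving target, Brown [1] and Washburn [12] gave optimality conditions and algorithms when the effort at each time is prescribed. Hohzaki and Iida [8] added a limit on the total effort, so that the searcher also decides when to spend. Dambreville and Le Cadre [2] gave an algorithm for more general linear constraints on a search for a Markovian target.

Hohzaki and Iida relate each limit monotonically to its own Lagrange multiplier. They do not consider what the total limit does to the timing of the search. Their objective rewards only detection by the last time point, so a richer searcher might cancel early effort in favor of a thorough search later. We therefore ask two questions. Can a larger budget delay detection? How much effort may have to be withdrawn when the budget grows?

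For Markovian targets with log-convex non-detection functions, we answer both questions in the worst case, for every horizon and every set of locally limited time points. Optimal efforts are not nested in general. Without local limits, however, the undetected probabilities and the cumulative expenditures of suitably selected optimal plans are monotone. A local limit at the last time point preserves this. A single local limit at any earlier time can make the probability of early detection fall from nearly 1 to nearly 0.

The closest precedent for our method is due to Guéant [6]. He constructs solutions of a mean field game from a forward and a backward equation, each of which responds antitonically to the other. Lemma 2 uses the same idea. The further ingredients are log-convexity, which makes a discrete search step preserve order, and a normalization under which the multipliers also act monotonically. Related forward-backward systems occur in entropic transport with capacities, where Haasler et al. [7] and Dong et al. [3] study their computation. The alternating pattern in Corollary 1 was suggested by the cuts that arise in the shortest-path problem of Fulkerson and Harding [4]. Theorem 2 is in the spirit of the sensitivity bounds of Granot and Veinott [5], which concern separable network costs. To our knowledge, the dependence on the budget established here is new.

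Section 2 states the model. Section 3 compares optimal plans for different multipliers. Section 4 proves the results on timing and withdrawal, together with a converse. Section 5 shows by examples that the hypotheses are needed.

## 2. Model and Formulation of the Problem

- **(A1)** A target moves among finitely many cells at times $t=1,\dots,T$ and takes path $\omega$ with probability $\pi(\omega)$. We discard paths and points $(i,t)$ of probability zero, and write $\pi_t(i)>0$ for the probability that $\omega(t)=i$.
- **(A2)** A plan $\varphi$ puts effort $0\le\varphi(i,t)\le m_{it}$ on each point, at unit cost $c_{it}>0$, where $0\le m_{it}\le\infty$. Effort $x$ misses a target at $(i,t)$ with probability $q_{it}(x)>0$, independently over time. The function $q_{it}$ is continuously differentiable on $[0,\infty)$, with $q_{it}(0)=1$ and $q_{it}'<0$.
- **(A3)** Each $\log q_{it}$ is convex.
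- **(A4)** The target is a Markov chain with transition probabilities $\Gamma_t(i,j)$.

These assumptions are in force unless we say otherwise. The exponential law used in [8] satisfies (A3), as do finite mixtures of exponential laws. All four assumptions are preserved when time is reversed.

The non-detection probability, the subtotal cost and the cumulative cost are

$$N(\varphi)=\sum_\omega\pi(\omega)\prod_{t}q_{\omega(t)t}\big(\varphi(\omega(t),t)\big),\qquad S_t(\varphi)=\sum_ic_{it}\varphi(i,t),\qquad C_t=\sum_{\tau\le t}S_\tau,$$

with $C_0=0$. Let $L$ be the set of time points that carry a finite local limit $\Phi(t)>0$, and put $\Phi(t)=\infty$ elsewhere. The problem is

$$P_M:\quad \min_\varphi N(\varphi)\quad\text{s.t.}\quad S_t(\varphi)\le\Phi(t)\ \ (t\in L),\qquad C_T(\varphi)\le M .$$

An *optimal family* is a choice of one optimal plan $\varphi_M$ for every $M\ge0$. A choice is involved because optimal plans need not be unique. In Table 2 of [8], for instance, moving equal amounts from $(1,3)$ and $(3,3)$ to $(1,1)$ and $(3,5)$ leaves the effort on every path unchanged.

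Let $R(i,t;\varphi)$ be the probability that the target is in cell $i$ at time $t$ and has escaped detection at times $1,\dots,t$. The probability of detection by time $t$ is then $1-\sum_iR(i,t;\varphi)$. For budgets $M<M'$ we write $\Delta C_t=C_t(\varphi_{M'})-C_t(\varphi_M)$ and define the *withdrawn effort* by

$$W_t=\sum_ic_{it}\big(\varphi_M(i,t)-\varphi_{M'}(i,t)\big)^+,\qquad W=\sum_tW_t .$$

## 3. Relation between Multipliers and Undetected Probabilities

### 3.1 Conditions for optimality

By (A3), every term of $N$ is log-convex, so $N$ is convex. As in Theorem 1 of [8], the Kuhn–Tucker conditions characterize optimality. A feasible plan is optimal if and only if it minimizes

$$N(\varphi)+\sum_t\xi_tS_t(\varphi),\qquad \xi_t=\lambda+\nu_t, \tag{1}$$

over all plans, for some $\lambda,\nu_t\ge0$ such that $C_T=M$ if $\lambda>0$ and $S_t=\Phi(t)$ if $\nu_t>0$. The multipliers of one optimal plan serve for all optimal plans. None of this requires (A4).

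We shall also use an elementary fact. If $\varphi\ne\varphi'$ are the unique minimizers of $F+aA$ and $F+a'A$ over the same set, then adding the two strict optimality inequalities gives

$$(a-a')\big(A(\varphi')-A(\varphi)\big)>0. \tag{2}$$

Call an instance *regular* if every $m_{it}$ is finite and every $\log q_{it}$ is strictly convex. Since every point lies on a path, $N$ is then strictly convex. We denote the unique minimizer of (1) by $\varphi[\xi]$. The rest of this section concerns regular instances.

For $z>0$, let $x_{it}(z)$ minimize $zq_{it}(x)+c_{it}x$ over $[0,m_{it}]$, and put $\theta_{it}(z)=q_{it}(x_{it}(z))$.

**Lemma 1** *The functions $x_{it}(z)$ and $z\theta_{it}(z)$ are nondecreasing. The function $\theta_{it}(z)$ is nonincreasing and continuous.*

**Proof:** We omit subscripts. By (2), $\theta$ is nonincreasing, so $x$ is nondecreasing. Let $z<z'$. If $x(z)=x(z')$, then clearly $z\theta(z)\le z'\theta(z')$.

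Otherwise $x(z)<m$ and $x(z')>0$. With $\eta=-q'/q>0$, the first-order conditions give

$$z\theta(z)\,\eta(x(z))\le c\le z'\theta(z')\,\eta(x(z')).$$

By (A3), $\eta$ is nonincreasing, so again $z\theta(z)\le z'\theta(z')$. Continuity follows from $z/z'\le\theta(z')/\theta(z)\le1$. **Q.E.D.**

### 3.2 A comparison principle

We use the reach and survival functions of [1, 12]. Writing $q(i,t)=q_{it}(\varphi(i,t))$, they are defined by

$$r(j,1)=\pi_1(j),\qquad r(j,t+1)=\sum_ir(i,t)q(i,t)\Gamma_t(i,j), \tag{3}$$

$$s(i,T)=1,\qquad s(i,t)=\sum_j\Gamma_t(i,j)q(j,t+1)s(j,t+1). \tag{4}$$

By (A4), $R=rq$, and for every $t$,

$$N(\varphi)=\sum_ir(i,t)q(i,t)s(i,t). \tag{5}$$

Here $r(\cdot,t)$ depends only on effort before time $t$, and $s(\cdot,t)$ only on effort after it. A point minimizes a differentiable convex function on a box exactly when it does so in each coordinate. Hence, for positive $\xi$, a plan equals $\varphi[\xi]$ if and only if

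$$\varphi(i,t)=x_{it}\big(r(i,t)s(i,t)/\xi_t\big)\quad\text{for all }(i,t). \tag{6}$$

**Lemma 2 (Comparison Principle)** *Let $\xi,\xi'$ be positive vectors with*

$$\frac{\xi'_1}{\xi_1}\le\frac{\xi'_2}{\xi_2}\le\dots\le\frac{\xi'_T}{\xi_T}\le1. \tag{7}$$

*Then $r$ and $R$ are pointwise no larger under $\varphi[\xi']$ than under $\varphi[\xi]$. If the ratios in (7) are all equal, then also $\varphi[\xi'](i,T)\ge\varphi[\xi](i,T)$ for all $i$.*

**Proof:** Put $\gamma_t=\xi_t/\xi_{t+1}$ for $t<T$ and $\gamma_T=\xi_T$, and define $\gamma'$ likewise. Condition (7) says that $\gamma'\le\gamma$. Introduce $u(i,t)=\xi_t/s(i,t)$ and $z=r/u$. Then (3), (4) and (6) become

$$r(j,1)=\pi_1(j),\qquad r(j,t+1)=\sum_ir(i,t)\,\theta_{it}(z(i,t))\,\Gamma_t(i,j),$$

$$u(i,T)=\gamma_T,\qquad u(i,t)=\gamma_t\left[\sum_j\Gamma_t(i,j)\frac{\theta_{j,t+1}(z(j,t+1))}{u(j,t+1)}\right]^{-1}.$$

The right-hand sides define a continuous map $\mathcal G_\gamma$ on positive vectors $(r,u)$. Given a positive fixed point, define the plan $\varphi(i,t)=x_{it}(z(i,t))$. Its reach and survival functions are $r$ and $\xi_t/u$, so it satisfies (6). Thus $\mathcal G_\gamma$ has exactly one positive fixed point, the one belonging to $\varphi[\xi]$.

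By Lemma 1, both

$$r\,\theta(z)=u\cdot z\theta(z)\qquad\text{and}\qquad\frac{u}{\theta(z)}=\frac{r}{z\theta(z)} \tag{8}$$

are nondecreasing in $r$ and in $u$. Therefore $\mathcal G_\gamma(r,u)$ is nondecreasing in $r$, $u$ and $\gamma$.

Let $(r,u)$ be the fixed point of $\mathcal G_\gamma$. Then $\mathcal G_{\gamma'}(r,u)\le(r,u)$, so the iterates of $\mathcal G_{\gamma'}$ starting from $(r,u)$ are nonincreasing. Put $\delta=\min q_{it}(m_{it})>0$. The bounds

$$r(i,t)\ge\delta^{t-1}\pi_t(i),\qquad u(i,t)\ge\xi'_t$$

hold initially, and $\mathcal G_{\gamma'}$ preserves them because $\delta\le\theta\le1$. The iterates therefore converge to a positive fixed point $(r',u')\le(r,u)$, which belongs to $\varphi[\xi']$. Since $R$ is the first quantity in (8), the first assertion follows.

At $t=1$ this assertion says that $\varphi[\xi'](i,1)\ge\varphi[\xi](i,1)$. If the ratios are equal, (7) also holds with time reversed, which gives the second assertion. **Q.E.D.**

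## 4. Dependence of Optimal Plans on the Total Limit

### 4.1 Timing of detection

**Theorem 1** *Assume (A1)–(A4) and $L\subseteq\{T\}$. There is an optimal family such that, for all $M<M'$ and all $(i,t)$,*

$$R(i,t;\varphi_{M'})\le R(i,t;\varphi_M), \tag{9}$$

$$W_t\le\Delta C_{t-1},\qquad 0\le\Delta C_T\le M'-M. \tag{10}$$

*In particular, for every $t$, the probability of detection by time $t$ and the expenditure up to time $t$ are nondecreasing in the budget.*

**Proof:** In Steps 1–3 the instance is regular.

*Step 1: monotonicity in $\lambda$.* For $\lambda\ge0$, let $\psi(\lambda)$ minimize $N+\lambda C_T$ over plans with $S_T\le\Phi(T)$. This is the problem $LP(\lambda)$ of [8]. For $\lambda>0$ we have $\psi(\lambda)=\varphi[\lambda,\dots,\lambda,\zeta]$ for some $\zeta\ge\lambda$, and the local limit is tight if $\zeta>\lambda$.

Take $0<\lambda'<\lambda$, with solutions $\psi',\psi$ and last components $\zeta',\zeta$, and put $\kappa=\lambda'/\lambda$. We claim that $R(\cdot;\psi')\le R(\cdot;\psi)$. There are three cases.

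(i) If $\kappa\zeta\le\zeta'\le\zeta$, Lemma 2 applies directly.

(ii) If $\zeta'>\zeta$, then $\zeta'>\lambda'$, so $S_T(\psi')=\Phi(T)$. Let $\chi=\varphi[\lambda',\dots,\lambda',\zeta]$. By Lemma 2, $r$ and $R$ are no larger under $\chi$ than under $\psi$. By (6) and Lemma 1, $\chi(i,T)\le\psi(i,T)$. Hence $S_T(\chi)\le\Phi(T)=S_T(\psi')$. If $\chi\ne\psi'$, then (2) would give $S_T(\chi)>S_T(\psi')$. So $\chi=\psi'$, and the claim holds.

(iii) If $\zeta'<\kappa\zeta$, then $\zeta>\lambda$, so $S_T(\psi)=\Phi(T)$. Let $\chi=\varphi[\lambda',\dots,\lambda',\kappa\zeta]$. Lemma 2 gives $R(\cdot;\chi)\le R(\cdot;\psi)$ and $S_T(\chi)\ge\Phi(T)\ge S_T(\psi')$. If $\chi\neq\psi'$, then (2) would give $S_T(\chi)<S_T(\psi')$. So $\chi=\psi'$ again.

By compactness and uniqueness, $\psi(\lambda)$ is continuous in $\lambda$, so the claim extends to $\lambda'=0$.

*Step 2: monotonicity in $M$.* Write $\varphi=\varphi_M=\psi(\lambda)$ and $\varphi'=\varphi_{M'}=\psi(\lambda')$, where $\lambda,\lambda'$ are optimal multipliers. We may suppose $\varphi\ne\varphi'$. Uniqueness implies $C_T(\varphi')>M\ge C_T(\varphi)$, so $\lambda>\lambda'\ge0$ by (2). Step 1 gives (9). Since $\lambda>0$, we have $C_T(\varphi)=M$, which gives the second part of (10).

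*Step 3: splicing the two plans.* Fix $t$. Let $\chi$ equal $\varphi'$ before time $t$, $\min(\varphi,\varphi')$ at time $t$, and $\varphi$ afterwards. With primes referring to $\varphi'$, (9) and (3) give $r'\le r$. Therefore

$$R(i,t;\chi)=\max\{r'(i,t)q(i,t),\ r'(i,t)q'(i,t)\}\le R(i,t;\varphi).$$

By (5), $N(\chi)\le N(\varphi)$. Also $S_T(\chi)\le S_T(\varphi)$. Since $\varphi=\psi(\lambda)$ with $\lambda>0$, we must have $C_T(\chi)\ge C_T(\varphi)$. The difference of these costs is $\Delta C_{t-1}-W_t$, which proves (10).

*Step 4: general instances.* Replace $q_{it}(x)$ by $q_{it}(x)(1+x)^{-1/n}$ and $m_{it}$ by $\min(m_{it},n)$. Each resulting instance is regular and has a unique optimal family. These families lie in the product, over $M\ge0$, of the compact feasible regions of $P_M$. By Tychonoff's theorem the sequence has a cluster point $(\varphi_M)$.

For any two budgets, a subsequence converges to this cluster point at both. For large $n$ the two feasible regions are the original ones, and the perturbed $N$ and $R$ converge uniformly on them. Hence both limit plans are optimal, and (9) and (10) pass to the limit. **Q.E.D.**

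If there are also local limits before time $T$, the plans of Theorem 1 remain optimal at all budgets at which they satisfy those limits.

### 4.2 Amount of withdrawn effort

**Theorem 2** *Assume (A1)–(A4).*

*(i) If $L=\emptyset$, the family of Theorem 1 satisfies, for all $M<M'$,*

$$0\le\Delta C_t\le\Delta C_T\le M'-M\quad(t=1,\dots,T), \tag{11}$$

$$W\le\left\lfloor\frac{T-1}{2}\right\rfloor(M'-M). \tag{12}$$

*(ii) If $T=2$ and $L$ is arbitrary, some optimal family satisfies $W\le M'-M$ for all $M<M'$.*

**Proof:** By the limiting argument of Step 4, it suffices to treat regular instances.

(i) Reversing time does not change the unique optimal plans. Applying (10) in both directions gives

$$0\le W_t\le\min\{\Delta C_{t-1},\ \Delta C_T-\Delta C_t\}.$$

This proves (11). It also gives $W_1=W_T=0$ and $W_t+W_{t+1}\le\Delta C_T$. The $\lfloor(T-1)/2\rfloor$ pairs $(2,3),(4,5),\dots$ cover the times $2,\dots,T-1$, so (12) follows.

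(ii) Let $\varphi^0_M$ be optimal without local limits. By (i), both of its subtotals are nondecreasing in $M$.

Suppose $L=\{2\}$. A slack limit can be removed by convexity, so $S_2(\varphi_M)=\min\{\Phi(2),S_2(\varphi^0_M)\}$, which is nondecreasing. Then (10) gives

$$W=W_2\le\Delta C_1\le\Delta C_2\le M'-M.$$

The case $L=\{1\}$ follows by reversing time.

Suppose $L=\{1,2\}$, and put $M^*=\Phi(1)+\Phi(2)$. The plan $\varphi^0_{M^*}$ satisfies at least one local limit, say the first. For $M\le M^*$, the optimal plan for $L=\{2\}$ either equals $\varphi^0_M$ or has $S_2=\Phi(2)$. In both cases it satisfies the first limit, so it equals $\varphi_M$. For $M\ge M^*$ we have $\varphi_M=\varphi_{M^*}$. The bound follows. **Q.E.D.**

Every target is Markovian when $T=2$, and (12) then gives $W=0$. Thus, under (A3) and a total limit alone, Koopman's nesting property extends to arbitrary motion over two time points.

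### 4.3 A converse theorem

We now show that (11) is the only restriction on the division of the budget over time.

Call an instance *exponential* if $q_{it}(x)=e^{-x}$ and each $m_{it}$ is $0$ or $\infty$. Points with $m_{it}=0$ are *idle*. Let $U(i,t)$ be the probability that the target passes through $(i,t)$ and is never detected. Then $U(i,t)=-\partial N/\partial\varphi(i,t)$, so a plan minimizes (1) if and only if, at every point that is not idle,

$$U(i,t)\le\xi_tc_{it},\quad\text{with equality if }\varphi(i,t)>0. \tag{13}$$

Moreover, $N$ is a strictly convex function of the *exposures* $X_\varphi(\omega)=\sum_t\varphi(\omega(t),t)$. All optimal plans for one budget therefore have the same exposures. Neither fact requires (A4).

**Lemma 3** *Let $1=w_0<\dots<w_n$ and $1=F_0<\dots<F_n$. Suppose that the slopes $\sigma_k=(F_k-F_{k-1})/(w_k-w_{k-1})$ satisfy $1>\sigma_1>\dots>\sigma_n$. Then there are positive $\beta_0,\dots,\beta_n$ with sum 1 such that $\sum_j\beta_j\min(w_j,w_k)=F_k$ for all $k$.*

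**Proof:** Put $\sigma_0=1$, $\sigma_{n+1}=0$ and $\beta_j=\sigma_j-\sigma_{j+1}$. The sum equals 1 for $k=0$. From $k-1$ to $k$ it increases by $\sigma_k(w_k-w_{k-1})=F_k-F_{k-1}$. **Q.E.D.**

**Theorem 3** *Let $0=y_0(M)\le y_1(M)\le\dots\le y_T(M)=M$ on $[0,1]$, with every $y_t(M)$ and $M-y_t(M)$ nondecreasing. For each $\varepsilon>0$ there is an exponential instance with a Markovian target, no local limits and unique optimal plans, such that*

$$|C_t(\varphi_M)-y_t(M)|\le\varepsilon\quad\text{for all }t\text{ and all }M\in[0,1].$$

**Proof:** Replace $y_t$ by a convex combination of $y_t$ and $tM/T$, with small weight on the latter. We may then assume that $y_t$ and $M-y_t$ are strictly increasing for $1\le t<T$. Fix $n$, and for $k=0,\dots,n$ put

$$v_k=k/n,\qquad F_k=1+\delta+\dots+\delta^k,\qquad G_k=(1+F_k)/2 .$$

For each $1\le t<T$ define

$$w_{tk}=G_k\,e^{y_t(v_k)},\qquad \bar w_{tk}=e^{v_k-y_t(v_k)} .$$

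As $\delta\to0$, the consecutive differences of these sequences tend to positive limits, while $F_k-F_{k-1}=\delta^k$. So for small $\delta>0$, Lemma 3 applies to $(w_{tk},G_k)$ and to $(\bar w_{tk},F_k)$. Fix such a $\delta$, and call the resulting weights $\beta_{tj}$ and $\bar\beta_{tj}$.

*The target.* There is a main point $o_t$ at each time $t$. For $1\le t<T$ and $0\le j\le n$, there is an entry point $a_{tj}$ at time $t$ and an exit point $b_{tj}$ at time $t+1$. All these points are distinct, and among them only the $a_{tn}$ and $b_{tn}$ are idle. For small $\mu>0$ the target moves as follows.

- With probability $1-(T-1)\mu$ it starts at $o_1$.
- With probability $\mu\beta_{tj}$ it reaches $a_{tj}$, along idle points reserved for that route.
- From $o_t$ it moves to $o_{t+1}$.
- From $a_{tj}$ it moves to $o_{t+1}$ with probability $1/2$, and to $b_{tl}$ with probability $\bar\beta_{tl}/2$.
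- After an exit point it follows idle points reserved for that exit.

This is a Markov chain. The unit costs are

$$c(o_t)=1-(T-1)\mu+\tfrac12(t-1)\mu,\qquad c(a_{tj})=\mu\beta_{tj}w_{tj},\qquad c(b_{tj})=\tfrac12\mu\bar\beta_{tj}\bar w_{tj}.$$

*Uniqueness.* The exposures determine the plan. Paths through $b_{tn}$ determine the entry efforts. Paths from $a_{tn}$ to the exits determine the exit efforts. The main path and the paths through $a_{tn}$ and $o_{t+1}$ determine the main efforts. Hence optimal plans are unique.

*Optimal plans.* Define $\varphi^k$ by

$$\varphi^k(o_t)=y_t(v_k)-y_{t-1}(v_k),\quad \varphi^k(a_{tj})=\Big(\log\frac{w_{tk}}{w_{tj}}\Big)^+,\quad \varphi^k(b_{tj})=\Big(\log\frac{\bar w_{tk}}{\bar w_{tj}}\Big)^+ .$$

By Lemma 3,

$$\sum_j\beta_{tj}e^{-\varphi^k(a_{tj})}=\frac{G_k}{w_{tk}}=e^{-y_t(v_k)},\qquad \sum_j\bar\beta_{tj}e^{-\varphi^k(b_{tj})}=\frac{F_k}{\bar w_{tk}} .$$

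A target leaving an entry point at time $t$ therefore escapes later detection with probability $(1+F_k)/(2\bar w_{tk})=e^{-v_k}w_{tk}$. The probability that the target joins the main path at time $t+1$ and is never detected is $\frac12\mu e^{-v_k}$. Consequently

$$e^{v_k}U(o_t)=c(o_t),\qquad e^{v_k}U(a_{tj})=\mu\beta_{tj}\min(w_{tj},w_{tk}),\qquad e^{v_k}U(b_{tj})=\tfrac12\mu\bar\beta_{tj}\min(\bar w_{tj},\bar w_{tk}).$$

Thus (13) holds with every $\xi_t=e^{-v_k}$, and $\varphi^k$ is optimal for the budget $M_k=C_T(\varphi^k)$.

*Approximation.* The plans $\varphi^k$ do not depend on $\mu$. As $\mu\to0$, the main costs tend to 1 and the entry and exit costs tend to 0. Choose $\mu$ so that $|C_t(\varphi^k)-y_t(v_k)|\le1/n$ for all $t$ and $k$.

Given $M\in[0,1]$, choose $k$ with $|M-v_k|\le1/n$. Then $|M-M_k|\le2/n$. The function $y_t$ is 1-Lipschitz, and so is $M\mapsto C_t(\varphi_M)$ by (11). Hence $|C_t(\varphi_M)-y_t(M)|\le4/n$, and we take $n$ large. **Q.E.D.**

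**Corollary 1** *For every $T$, the constant in (12) is best possible, even for exponential instances with unique optimal plans.*

**Proof:** Give $y_t$ slope $t/T$ outside the interval $[\frac12,\frac12+\frac1{2T}]$. Inside it, give $y_t$ slope 0 for even $t<T$ and slope 1 otherwise. These functions satisfy the hypotheses of Theorem 3. For each of the $\lfloor(T-1)/2\rfloor$ even times $2\le t<T$, the subtotal $y_t-y_{t-1}$ falls by the full length of the interval. Since $W_t$ is at least the fall in $S_t$, it remains to let $\varepsilon\to0$. **Q.E.D.**

For a separable objective, a local limit that has become binding stays binding as the budget grows. For a moving target, the multiplier $\nu_\tau$ can switch on and off arbitrarily often.

**Corollary 2** *Let $1<\tau<T$ and $n\ge1$. There is an exponential instance with a Markovian target and $L=\{\tau\}$, and there are $2n$ increasing budgets, at which alternately $\nu_\tau>0$ and the local limit is slack.*

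**Proof:** Divide $[0,1]$ into $2n$ equal intervals. On odd intervals, give $y_t$ slope 1 for $t\ge\tau$ and slope 0 otherwise. On even intervals, give $y_\tau$ slope 0 and every other $y_t$ with $t\ge1$ slope 1. Then $y_\tau-y_{\tau-1}$ alternates between $1/(2n)$ and 0 at the right endpoints.

Apply Theorem 3 with $\varepsilon<1/(8n)$ and impose $\Phi(\tau)=1/(4n)$. At these endpoints, the unique plan that is optimal without the limit alternately violates it and satisfies it strictly. In the first case $\nu_\tau=0$ is impossible, since it would make the constrained optimum optimal without the limit. In the second case the limit is slack. **Q.E.D.**

By (11), the subtotals $S_1$ and $S_T$ cannot oscillate in this way.

## 5. Examples

This section shows that each hypothesis of Theorem 1 is needed, and completes the determination of the worst-case withdrawal. The following lemma, which does not assume (A4), makes two prescribed plans optimal.

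**Lemma 4** *Let $Q$ be a positive probability distribution on a set of paths, with marginals $Q(i,t)$. Let $\varphi,\varphi'$ be plans with $X_{\varphi'}(\omega)-X_\varphi(\omega)=h>0$ on all these paths. Consider the exponential instance with $\pi(\omega)=Q(\omega)e^{X_\varphi(\omega)}/Z$ and $c_{it}=Q(i,t)$, where $Z$ is the normalizing constant.*

*(i) Without local limits, $\varphi$ and $\varphi'$ are optimal for $M=C_T(\varphi)$ and $M'=M+h$, respectively.*

*(ii) Suppose $S_\tau(\varphi)=S_\tau(\varphi')>0$. Multiply the costs at time $\tau$ by $\vartheta\in(0,1)$, and take the resulting common subtotal as $\Phi(\tau)$. Then the same conclusion holds for $L=\{\tau\}$, and the local limit is tight in every optimal plan at the two budgets.*

**Proof:** We have $U(i,t)=\lambda Q(i,t)$, with $\lambda=1/Z$ under $\varphi$ and $\lambda=e^{-h}/Z$ under $\varphi'$. So (13) holds with equality, where in (ii) we take $\nu_\tau=\lambda(1/\vartheta-1)>0$. In both cases $C_T(\varphi')-C_T(\varphi)=\sum_\omega Q(\omega)h=h$. **Q.E.D.**

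**Theorem 4** *Let $\varepsilon\in(0,1/2)$. In (i)–(iii), the instances are exponential and have unique optimal plans at two budgets $M<M'$.*

*(i) Suppose $L$ contains some $\tau<T$. For some Markovian target, the probability of detection by time $\tau$ is at least $1-\varepsilon$ under $\varphi_M$, while that by time $T-1$ is at most $\varepsilon$ under $\varphi_{M'}$.*

*(ii) Suppose $L\neq\emptyset$. Over Markovian targets, $W/(M'-M)$ can be arbitrarily close to 1 if $T=2$, and arbitrarily large if $T\ge3$.*

*(iii) Suppose $T=3$ and $L=\emptyset$, and drop (A4). The probability of detection at time 1 can fall from at least $1-\varepsilon$ to 0, with $W\ge(M'-M)/\varepsilon$.*

*(iv) Let $q$ be any function as in (A2) that is not log-convex. There is an instance with one cell, $T=2$, $L=\emptyset$, $q_{11}(x)=e^{-\alpha x}$ and $q_{12}=q$, in which every optimal plan searches at time 1 for some budget, and none does for a larger budget.*

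**Proof:** We describe a path by its points that are not idle. Its other points are idle and belong to no other path. Local limits not mentioned are taken larger than $M'$.

(i) Take points $a,g$ at time $\tau$ and $b$ at time $T$, with paths $\{a,b\}$ and $\{g\}$ and $Q=(\frac12,\frac12)$. The paths are disjoint, so the target is Markovian. In the order $(a,b,g)$, let

$$\varphi=(h,0,0),\qquad \varphi'=(0,2h,h).$$

Lemma 4(ii) applies. The exposures and the subtotal at time $\tau$ determine the plan, so both optima are unique. Under $\varphi$, the probability of detection by time $\tau$ is $(e^h-1)/(e^h+1)$. Under $\varphi'$, the probability of detection by time $T-1$ is at most $1/(e^h+1)$. Take $h$ large.

(ii) Choose $\tau\in L$. Put $a,g$ at time $\tau$, and put $b$ at a time in $\{1,T\}\setminus\{\tau\}$.

For $T=2$, use the paths $\{a,b\}$ and $\{g\}$ with $Q=(\varepsilon,1-\varepsilon)$. Put $A=(1-\varepsilon)/\varepsilon$, $\varphi=(A,0,0)$ and $\varphi'=(0,A+1,1)$. Lemma 4(ii) gives $M'-M=1$ and $W=\vartheta(1-\varepsilon)$, which can approach 1.

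For $T\ge3$, add a point $d$ at a third time and a path $\{d,b\}$. The only shared point is $b$, at the first or last time, so the target is Markovian. Take $Q=(\varepsilon,\frac12,\frac12-\varepsilon)$ and $A=1/(2\varepsilon)$. In the order $(a,b,g,d)$, let

$$\varphi=(A,0,0,A),\qquad\varphi'=(0,A+1,1,0).$$

Lemma 4(ii) gives $M'-M=1$ and $W\ge(\frac12-\varepsilon)A$, which is unbounded as $\varepsilon\to0$. In both cases uniqueness follows as in (i).

(iii) Take points $a_1,\dots,a_n$ at time 1, $g$ at time 2, and $b_1,\dots,b_n$ at time 3. The paths are

$$\{g\},\qquad\{b_1\},\qquad\{a_k,g,b_k\}\ \ (k\le n),\qquad\{a_k,b_{k+1}\}\ \ (k<n).$$

Let $Q$ be positive, with weight $\frac12$ on $\{a_n,g,b_n\}$. Put $\varphi(a_k)=k$, $\varphi'(g)=1$ and $\varphi'(b_k)=k$, with all other efforts zero. Every exposure increases by 1, so Lemma 4(i) applies.

The exposures determine the efforts at $g,b_1,a_1,b_2,\dots$ in turn, so the optima are unique. Under $\varphi$, the target escapes at time 1 with probability $1/Z\le2e^{-n}$, while $\varphi'$ does not search at time 1. Also $W\ge n/2$. Take $n$ large.

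(iv) Use unit costs and no upper bounds, and put $H=-\log q$. An optimal plan spends the whole budget, and its effort $x$ at time 2 maximizes $H(x)-\alpha x$ over $[0,M]$.

Since $H$ is not concave, there are $0<M<d$ such that $H$ lies strictly below its least concave majorant on $[0,d]$ at $M$. A supporting line of the majorant at $M$ touches $H$ at some $a<M$ and some $M'>M$. Its slope $\alpha_0$ is positive, because $H$ is strictly increasing.

Choose $\alpha$ slightly smaller than $\alpha_0$. Then $H(M)-\alpha M<H(a)-\alpha a$, so every optimal plan for $M$ searches at time 1. On $[0,M']$ the unique maximizer is $M'$, so the optimal plan for $M'$ does not. **Q.E.D.**

## 6. Conclusions

We have studied how the total limit affects the timing of optimal search under double layers of constraints. For Markovian targets with log-convex non-detection functions and $T\ge2$, the results are as follows.

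| Locally limited times $L$ | Can delay always be avoided? | Best bound on $W/(M'-M)$ |
|---|---|---|
| none | yes | $\lfloor (T-1)/2\rfloor$ |
| only $T$ | yes | 1 if $T=2$, none if $T\ge3$ |
| includes some $\tau<T$ | no | 1 if $T=2$, none if $T\ge3$ |

The positive statements concern a suitably selected optimal family, and hence the optimal plans themselves when these are unique. Without local limits, Theorems 2 and 3 also describe the possible divisions of the budget over time, up to uniform approximation. The corresponding description in the presence of binding local limits remains open.
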